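# Horizon-Free Active Preference Optimization for General Autoregressive Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active Preference Optimization (Das et al., 2024) aligns a model on every prompt with a number of labels governed by the eluder dimension of a preference model over whole responses. In Direct Preference Optimization (DPO), that model is induced by an autoregressive policy, and its dimension can be exponential even when only the last layer is trained. We show that the complexity of *next-token* prediction can take its place. For any autoregressive class containing the KL-regularized optimum, $\widetilde O\big(\kappa\, d_{\mathcal E}\log\mathcal N/(\beta\min\{\beta,\varepsilon\})\big)$ comparisons suffice for a regularized gap of $\varepsilon$ on every prompt. Here $d_{\mathcal E}$ and $\mathcal N$ are the eluder dimension and covering number of the next-token logits, $\beta$ is the regularization weight, and $\kappa$ is the non-linearity constant of the preferences. No coverage is assumed, and the explicit dependence on response length is polylogarithmic. The algorithm queries the *longest* uncertain prefix, whereas querying the *most* uncertain comparison can take exponentially many labels. We prove lower bounds that match up to logarithms. For a $d$-dimensional last layer and $\varepsilon\lesssim\beta$, the minimax label complexity is $\widetilde\Theta(\kappa d^2/(\beta\varepsilon))$ at every response length, and we attain it in polynomial time.

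## 1 Introduction

Preference labels are the expensive part of aligning a language model, so it matters which comparisons are sent to the labeler. Das, Chakraborty, Pacchiano and Ray Chowdhury [1] let the learner choose the prompt and both responses, and require the final policy to be good on every prompt. Their algorithms, APO for linear rewards and APO-Gen for general preference classes, query the most uncertain comparison. They remark that the approach carries over to DPO [2] when the policy is log-linear in features of the whole response.

A language model is not of this form. It normalizes after every token, and once two responses diverge, their normalizers no longer cancel. Even with a frozen encoder, the reward that DPO fits is a sum of $H$ non-linear functions of the last layer, where $H$ is the response length. A label gives one noisy bit about this sum and does not say which token was responsible.

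How many labels does alignment need if we assume only that the next-token predictor is simple? We show that in the minimax sense, at gaps below the regularization weight, long responses cost no more than one-token responses, up to logarithms.

### 1.1 Overview of Main Results

We first show that the selection rule of [1] has to change.

**Result 1 (Maximum uncertainty fails).** *There is an instance with two-token responses and a $d$-dimensional last layer on which querying the most uncertain comparison leaves a constant gap after $e^{\Omega(d)}$ labels, although $\mathrm{poly}(d)$ labels suffice.*

Our algorithm, Frontier Preference Optimization (FPO), finds a longest prefix whose continuation is uncertain and compares two completions of it. Its guarantee is our main theorem.

**Result 2 (Upper bound for every autoregressive class).** *FPO reaches gap $\varepsilon$ on every prompt with*
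$$\widetilde O\left(\frac{\kappa\,d_{\mathcal E}\log\mathcal N}{\beta\min\{\beta,\varepsilon\}}\right)$$
*labels, where $d_{\mathcal E}$ and $\mathcal N$ refer to the next-token logits.*

Both regimes of this bound are needed.

**Result 3 (Lower bounds for any sampling strategy).** *For $\varepsilon\lesssim\beta$, Result 2 is tight up to logarithms jointly in all its parameters, already for one-token responses. For constant $\varepsilon$ and $\kappa$, there are classes that require $\widetilde\Omega(d_{\mathcal E}\log\mathcal N/\beta^2)$ labels.*

FPO searches over exponentially many prefixes. When only the last layer is trained, sampling from the model can replace this search.

**Result 4 (Optimal rate in polynomial time).** *For a $d$-dimensional last layer, a polynomial-time algorithm uses $\widetilde O(\kappa d^2/(\beta\min\{\beta,\varepsilon\}))$ labels. This is minimax optimal for $\varepsilon\lesssim\beta$.*

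### 1.2 Comparison with Prior Work

Guarantees for active preference learning [1, 7, 8], and fast rates under KL regularization [9, 10], impose their structure on whole responses. Analyses that treat tokens as actions of a decision process typically rely on coverage, coverability or a trajectory-level complexity measure [4, 5, 6]. These quantities can be exponential for the classes considered here. Chen et al. [5] also show that simple per-step *rewards* do not make learning from outcome feedback tractable. Result 2 shows that simple per-step *logits* do. Horizon-free bounds are known for imitation learning [20], where the learner sees samples from the target policy.

The closest work is that of Foster, Mhammedi and Rohatgi [3]. They prove that problems with linear regularized action values are learnable from numerical rewards with resets, at a cost polynomial in $H$. The idea that regularization prevents errors from compounding is theirs, and a related use of smoothness appears in [14]. We allow arbitrary logit classes, use only comparisons of complete responses, remove the polynomial dependence on $H$, and obtain matching lower bounds.

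Several other ingredients are borrowed:

- Moving to an uncertain successor before estimating a state appears in [15, 16].
- The martingale estimate in Lemma 1 is the classical argument behind the Carleson embedding and Fefferman inequalities; see [17].
- Lemma 3 extends the eluder counting argument of [11] to measures.
- Theorem 3 adapts the idea of geometrically shrinking values on a hypercube from Weisz et al. [12, 13].
- Theorem 5 uses an online Newton update [18] and a form of inverse binomial sampling [19].

## 2 Problem Setup

Let $\mathcal X$ be a finite set of prompts and $\mathcal V$ a finite vocabulary. A response is a string $a\in\mathcal V^H$. A *prefix* is $s=(x,a_1,\dots,a_h)$ with $0\le h<H$, and $\mathcal S$ is the set of prefixes. A policy gives a distribution $\pi(\cdot|s)$ on $\mathcal V$ at every prefix. A *rollout* completes a prefix by sampling from the policy.

The learner knows a reference policy $\pi_{\rm ref}$, a weight $\beta\in(0,1]$ and a class $\Pi$ of policies. All these policies have full support. As in [1], the learner adaptively chooses $T$ triplets $(x,a,a')$ and receives Bradley–Terry–Luce labels
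$$y\sim\mathrm{Ber}\big(\sigma(r^*(x,a)-r^*(x,a'))\big),\qquad \sigma(w)=1/(1+e^{-w}).$$

**Performance Measure.** The objective
$$J_x(\pi)=\mathbb E_{a\sim\pi(\cdot|x)}\,r^*(x,a)-\beta\,\mathrm{KL}(\pi(\cdot|x)\|\pi_{\rm ref}(\cdot|x))$$
is maximized by $\pi^*(a|x)\propto\pi_{\rm ref}(a|x)e^{r^*(x,a)/\beta}$. We measure the gap on the worst prompt:
$$R(\pi)=\max_x\{J_x(\pi^*)-J_x(\pi)\}=\beta\max_x\mathrm{KL}(\pi(\cdot|x)\|\pi^*(\cdot|x)).$$

The DPO *margin* of a policy is
$$m_\pi(x,a,a')=\beta\log\frac{\pi(a|x)}{\pi_{\rm ref}(a|x)}-\beta\log\frac{\pi(a'|x)}{\pi_{\rm ref}(a'|x)}.$$
Labels have mean $\sigma(m_{\pi^*})$. We write $\mathcal L_t(\pi)$ for the log-loss of the predictions $\sigma(m_\pi)$ on the first $t-1$ labels. This is the DPO loss.

**Assumption 1.** *We have $\pi^*\in\Pi$, and $1/\dot\sigma(m_\pi(x,a,a'))\le\kappa$ for all $\pi\in\Pi$ and all triplets.*

The second condition is only a bound on the true reward range, since policies that violate it can be discarded.

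The *next-token logit class* is $\mathcal F=\{f_\pi:\pi\in\Pi\}$, where
$$f_\pi(s,v,v')=\log\pi(v|s)-\log\pi(v'|s).$$
Its eluder dimension at scale $\alpha$ [11] is the largest $n$ for which there are $\eta\ge\alpha$, points $z_1,\dots,z_n$ and functions $g_1,\dots,g_n\in\mathcal F-\mathcal F$ with
$$|g_i(z_i)|>\eta\quad\text{and}\quad\sum_{j<i}g_i(z_j)^2\le\eta^2\qquad\text{for all }i.$$
Let $d_{\mathcal E}\ge1$ bound this dimension at scale $1/(2HT)$. Let $\mathcal N$ be the size of a sup-norm cover of $\mathcal F$ by its own members at the same scale.

A *linear head* is a policy $\pi_\theta(v|s)\propto\exp\langle\theta,\phi(s,v)\rangle$, with known features $\phi(s,v)\in\mathbb R^d$, $\|\phi\|_2\le1$, $\|\theta\|_2\le S$ and $S\ge1$. For any class of linear heads, both $d_{\mathcal E}$ and $\log\mathcal N$ are $O(d\log(2SHT))$ [11].

## 3 Lower Bounds

**Definition 1 (Max-Uncertainty Learner).** Such a learner maintains arbitrary data-dependent sets $\mathcal C_t\subseteq\Pi$. It stops querying if $|\mathcal C_t|\le1$. Otherwise it queries a triplet maximizing the width $\sup_{q,q'\in\mathcal C_t}|\sigma(m_q)-\sigma(m_{q'})|$. Its output rule is arbitrary.

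**Theorem 1 (Maximum uncertainty sampling).** *For all large $d$ there is a finite class of linear heads with $H=|\mathcal V|=2$, $\beta=1/d$, $S=2d$ and $\kappa\le600$ such that the following holds. Any Max-Uncertainty Learner with $T\le e^{d/32}$ has $R\ge1/10$ with probability $1-e^{-\Omega(d)}$ for some $\pi^*$ in the class. The same holds for APO-Gen.*

*Proof (Sketch).* The widest comparisons see the parameter only through a softmax normalizer, and each of them tests a single hypothesis. The informative comparisons are narrower and are never chosen. The full proof is in Appendix A.

The next two bounds apply to every algorithm. We say that an algorithm *achieves gap $\varepsilon$* on a class if $R\le\varepsilon$ with probability at least $0.9$ for each $\pi^*$ in the class.

**Theorem 2 (Small gaps).** *Let $H\ge1$, $\kappa\ge11$ and $\varepsilon\le10^{-4}\beta$, and let $L\le d/2$ divide $d$. There is a class of $(d/L)^L$ linear heads on which achieving gap $\varepsilon$ requires*
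$$T=\Omega\big(\kappa dL/(\beta\varepsilon)\big).$$

Here $d_{\mathcal E}\log\mathcal N=\widetilde O(dL)$, so the product of dimension and entropy is necessary. Taking $L=d/2$ gives $\Omega(\kappa d^2/(\beta\varepsilon))$. The proof is a standard testing argument, given in Appendix B.

**Theorem 3 (Constant gaps).** *For all small $\beta$ and all integers $K\ge1$ there is a class $\Pi$ of linear heads with*
$$d=\Theta(K\log^2\tfrac1\beta),\quad H,|\mathcal V|=O(\log^2\tfrac1\beta),\quad S=\tfrac{\sqrt2}\beta,\quad\kappa\le23,\quad\log|\Pi|=O(\log\tfrac K\beta)$$
*on which achieving gap $1/8$ requires $T=\Omega\big(d/(\beta^2\log^7(1/\beta))\big)$.*

*Proof (Sketch).* A response is a walk on a hypercube with a hidden vertex. The optimal value is at least $1/4$. Unless the walk visits the hidden vertex, its reward is at most $\widetilde O(\beta)$ and depends on that vertex by at most $\widetilde O(\beta)$. The full proof is in Appendix C.

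For $K=1$ this bound is $2^{\Omega(\sqrt d)}$. So the polynomial guarantee of [1] for linear rewards, which does not involve $\beta$, has no analogue for autoregressive policies.

## 4 Our Approach: Frontier Preference Optimization

For policies $p,q$ and a prefix $s$, define
$$b_s(q,p)=\max_{v,v'}\,(f_q-f_p)(s,v,v')^2,\qquad W_s(q,p)=\mathbb E\sum_{s'}\mathrm{Var}_{v\sim p(\cdot|s')}\Big[\log\frac{q(v|s')}{p(v|s')}\Big].$$
The sum runs over the prefixes $s'$ of a $p$-rollout from $s$, starting with $s$ itself. The first quantity detects a large disagreement on one token, however rare that token is. The second detects small disagreements that accumulate.

**Algorithm 1 (FPO).** The inputs are a radius $\gamma$ and a threshold $\tau$. Set $\mathcal C_0=\Pi$. For $t=1,\dots,T$:

1. Set $\mathcal C_t=\{\pi\in\mathcal C_{t-1}:\mathcal L_t(\pi)\le\inf_\Pi\mathcal L_t+\gamma\}$ and pick any $p_t\in\mathcal C_t$.
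2. Call $s$ *uncertain* if $\max\{b_s(q,p_t),W_s(q,p_t)\}>\tau$ for some $q\in\mathcal C_t$. If no prefix is uncertain, return $p_t$.
3. Let $s_t$ be a longest uncertain prefix.
4. If $b_{s_t}(q,p_t)>\tau$ for some $q\in\mathcal C_t$, let $(v,v')$ attain that maximum. Otherwise draw $v,v'$ independently from $p_t(\cdot|s_t)$.
5. Complete $s_tv$ and $s_tv'$ by independent $p_t$-rollouts and request one label for this pair.

If $\mathcal C_t$ is empty or the budget runs out, return any policy.

### 4.1 Suboptimality Gap of FPO

**Theorem 4 (Sub-optimality gap of FPO).** *Under Assumption 1, let $\delta\in(0,1)$ and set*
$$J=\lceil\log_2(4H)\rceil,\qquad\gamma=2\log(\mathcal N/\delta)+2,\qquad\tau=\frac{5000\,J^2\kappa\gamma\,d_{\mathcal E}}{\beta^2T}.$$
*Suppose $\tau\le1/64$. With probability at least $1-\delta$, the continuation law of the returned policy $\hat\pi$ is within KL divergence $\tau$ of that of $\pi^*$ from every prefix. In particular,*
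$$R(\hat\pi)\le\beta\tau=O\left(\frac{\kappa\,d_{\mathcal E}\log(e\mathcal N/\delta)\log^2(2H)}{\beta T}\right).$$

*Proof (Sketch).* The difficulty is that errors at different tokens can cancel in the reward of a response. The next lemma limits this cancellation wherever the continuation is already known to constant accuracy.

**Lemma 1 (Token errors do not cancel).** *Let $p,q,q'$ be policies. Suppose that $b_{s'}(\cdot,p)$ and $W_{s'}(\cdot,p)$ are at most $1/64$ for both $q$ and $q'$, at $s'=s$ and at every extension $s'$ of $s$. Along a $p$-rollout $(s_h,a_h)_h$ from $s$, put*
$$X=\sum_h\log\frac{q(a_h|s_h)}{q'(a_h|s_h)},\qquad Q=\mathbb E\sum_h\mathrm{Var}_{v\sim p(\cdot|s_h)}\Big[\log\frac{q(v|s_h)}{q'(v|s_h)}\Big].$$
*Then $\mathrm{Var}\,X\ge Q/4$ and $|\mathbb EX|\le\sqrt Q/2$.*

Because $s_t$ is a longest uncertain prefix, the lemma applies below it to all pairs in $\mathcal C_t$ at once. The expected squared margin error of one comparison therefore controls the sum of squared logit errors along it, with an absolute constant. An eluder argument for measures of mass at most $2H$ then bounds the number of rounds, and loses only $J^2$. The full proof is in Appendix D.

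### 4.2 A Polynomial-Time Version for Linear Heads

**Theorem 5.** *Let $\pi^*$ be a linear head with $1/\dot\sigma(m_{\pi^*})\le\kappa$. Let $\varepsilon,\delta\in(0,1)$ and $\tau=\min\{1,\varepsilon/\beta\}$. With probability at least $1-\delta$, Algorithm 2 in Appendix E returns a linear head with $R\le\varepsilon$ after*
$$O\left(\frac{\kappa d^2}{\beta^2\tau}\log^7\frac{2dHS}{\beta\tau\delta}\right)$$
*labels, in time polynomial in $|\mathcal X|,|\mathcal V|,H,d,S,\kappa,1/\beta,1/\varepsilon$ and $1/\delta$. It does not need to know $\kappa$.*

*Proof (Sketch).* The algorithm descends along sampled rollouts until no longer uncertain prefix appears. It then takes one Newton step on the linearized margin. The linearization error is a sum of next-token KL divergences, and its second moment is a small fraction of that of the signal. The full proof is in Appendix E.

## 5 Conclusion

Under policy realizability, the next-token predictor controls the label complexity of aligning a model on every prompt, provided queries go to the longest uncertain prefix. Three questions remain open. For the full class of linear heads at constant gap and constant $\kappa$, our bounds are $\widetilde\Omega(d/\beta^2)$ and $\widetilde O(d^2/\beta^2)$. We have no efficient implementation for general classes. Finally, Theorem 2 settles the dependence on $\kappa$ for small regularized gaps, but it does not address the conjecture of [1] on the unregularized gap.

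# Appendix

Notation introduced in an appendix is local to it. We use the chain rule for KL divergence, the inequalities of Pinsker, Doob and Ville, and the Taylor bound
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(m))\,\|\,\mathrm{Ber}(\sigma(m'))\big)\le\tfrac12(m-m')^2\max_{[m,m']}\dot\sigma\le\tfrac18(m-m')^2.\tag{1}$$

## A Proof of Theorem 1

**Instance.** Let $N=\lfloor e^{(d-1)/16}\rfloor$. Choose unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with $|\langle u_i,u_j\rangle|\le1/2$ for $i\ne j$. They exist because a random pair violates this with probability at most $2e^{-(d-1)/8}$.

Let $\mathcal X=[N]$ and $\mathcal V=\{0,1\}$. Put
$$\theta_i=\tfrac5{4\beta}(u_i,1),\qquad\phi(j,1)=(0,\tfrac45),\qquad\phi((j,1),1)=\tfrac45(u_j,-\tfrac34),$$
and let all other features be zero. Under $\pi_i=\pi_{\theta_i}$, the first token is $1$ with probability $\sigma(d)$. After a $0$, the second token is uniform. After a $1$, it is $1$ with probability $\sigma(d\,t_{ij})$, where $t_{ii}=1/4$ and $t_{ij}\in[-5/4,-1/4]$ for $j\ne i$.

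Let $\pi_{\rm ref}(a|j)\propto\pi_i(a_1|j)\exp(5\cdot\mathbf 1[a=11]/\beta)$, which does not depend on $i$. Then $\pi_i$ is optimal for the reward
$$r_i(j,a)=\beta\log\pi_i(a_2|j,a_1)-5\cdot\mathbf 1[a=11].$$
For large $d$, these rewards satisfy:

- $r_i(j,00)=r_i(j,01)=-\beta\log2$;
- $r_i(i,10)\in[-0.3,-0.25]$, and $r_i(j,10)\in[-e^{-d/4},0]$ for $j\ne i$;
- $r_i(j,11)\in[-6.3,-5]$.

In particular, $\kappa\le600$.

**The response $11$ is never queried.** Under every hypothesis, it beats any other response with probability below $0.01$. So every comparison involving it has width below $0.01$. If $\mathcal C_t$ contains $\pi_i$ and another policy, then $(i,10,00)$ has width at least $0.05$. APO-Gen does not query $11$ either, since its pruning step removes that response in the first round.

The triplets $(j,10,00)$ with $j<N$, witnessed by the pairs $(\pi_j,\pi_N)$, also show that the response-level preference class has eluder dimension at least $N-1$ at scale $0.04$.

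**A small gap identifies $i$.** We have $\pi_i(10|i)\le e^{-d/4}$, and $\pi_i(10|j)\ge1-2e^{-d/4}$ for $j\ne i$. Suppose $\hat\pi$ gives probability at least $1/2$ to an event of $\pi_i$-probability at most $2e^{-d/4}$. Then
$$R(\hat\pi)\ge\beta\big(d/8-\tfrac32\log2\big)\ge1/10.$$
So if $R(\hat\pi)<1/10$, then $i$ is the unique prompt with $\hat\pi(10|i)<1/2$. Call such a unique prompt the learner's guess.

**The guess is usually wrong.** Run the learner against null rewards in which $r(j,10)=0$ for all $j$. Until prompt $i$ is queried, each label probability differs from its value under $\pi_i$ by at most $e^{-d/4}$. The null run queries or guesses at most $T+1$ prompts. Coupling the runs and averaging over $i$, the guess is correct with probability at most $(T+1)/N+Te^{-d/4}=e^{-\Omega(d)}$. ∎

## B Proof of Theorem 2

**Instance.** Split the coordinates into $L$ blocks of size $d/L\ge2$. Let $\mathcal W$ consist of the vectors with one entry $L^{-1/2}$ in each block and zeros elsewhere. Then $\langle w,w'\rangle$ is the fraction of blocks on which $w$ and $w'$ agree.

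Let $\mathcal X=\mathcal W$, $\mathcal V=\{0,1\}$ and $\phi(x,1)=x$, with all other features zero. Put $\theta_w=\eta w$, where $\eta=100\sqrt{\varepsilon/\beta}\le1$. Let $m_0=\log(\kappa/4)-1\ge0$. Give $\pi_{\rm ref}$ log-odds $-m_0/\beta$ on the first token, and make it uniform afterwards.

Only comparisons with different first tokens are informative. Their margins are $\pm(m_0+\beta\eta\langle w,x\rangle)$. On $[m_0,m_0+1]$ we have $1/\kappa\le\dot\sigma\le11/\kappa$.

**A small gap recovers most blocks.** Let $\hat w$ maximize $\hat\pi(1|x)$ over $x$. If $R(\hat\pi)\le\varepsilon$, Pinsker's inequality gives
$$\sigma(\eta)-\sigma(\eta\langle w,\hat w\rangle)\le\sqrt{2\varepsilon/\beta}.$$
Since $\dot\sigma\ge1/6$ on $[0,1]$, we get $\langle w,\hat w\rangle\ge0.9$. Hence, for uniform $w$, some block is recovered with probability at least $0.81$.

**Recovering a block is costly.** Fix the other blocks of $w$, and let $\mathbb P_0$ be the law of the run when this block is set to zero. A query's margin differs from its null value for at most one of the $d/L$ choices of the block, and then by $\beta\eta/L$. By (1), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_w)$ over these choices is at most $6\beta^2\eta^2T/(\kappa dL)$.

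Under $\mathbb P_0$, the average success probability is $L/d\le1/2$. The inequalities of Pinsker and Jensen give
$$0.81\le\tfrac12+\sqrt{3\beta^2\eta^2T/(\kappa dL)}.$$
Substituting $\beta^2\eta^2=10^4\beta\varepsilon$ proves the theorem. ∎

## C Proof of Theorem 3

**Instance.** Let $n=\lceil4\log_2(1/\beta)\rceil$, $H=\lceil n\log(1/\beta)\rceil$ and $\lambda=2H\beta\log n$. Take $\beta$ small enough that $\lambda\le1/32$. Let $\mathcal X=[K]$ and $\mathcal V=[n]^2$, and let $\pi_{\rm ref}$ be uniform.

Each partial or complete response carries a state $(c,P,\alpha)$ with $c\in\{\pm1\}^n$. The initial state is $(\mathbf 1,1,0)$. The token $(i,g)$ flips $c_i$ and sets
$$P'=P(1-1/g),\qquad\alpha'=\alpha-P(g-1)/n^2.$$
Since $\alpha-\alpha'\le P-P'$, we always have $-(1-P)\le\alpha\le0$.

For $w\in\{\pm1\}^n$, let $A_w(c)$ count the coordinates where $c$ and $w$ agree. Define
$$Q_w(s)=\alpha+P\,A_w(c)^2/n^2,\qquad Q_0(s)=\alpha.$$

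These functions are linear in suitable features. The vector $\bar c=(1,c/\sqrt n)/\sqrt2$ has unit norm, and $A_w(c)/n=\langle\bar c,\bar w\rangle$. At prompt $j$, let $\phi(s,v)=(\alpha,\,P\,e_j\otimes\bar c\otimes\bar c)$, evaluated at the state of $sv$. Then $\|\phi\|_2\le1$ and $d=1+K(n+1)^2$.

The class consists of the parameters $\theta_{j,w}=(1,e_j\otimes\bar w\otimes\bar w)/\beta$ with $A_w(\mathbf 1)\ge n/2$. Under $\theta_{j,w}$, the logits are $Q_w(sv)/\beta$ at prompt $j$ and $Q_0(sv)/\beta$ elsewhere. Let $\mathbb P_0$ be the law of the run when all prompts use $Q_0$.

**A Bellman identity.** For an integer $B\in[n]$, the AM–GM inequality gives
$$\max_{g\in[n]}\{(1-1/g)B^2-(g-1)\}=(B-1)^2,$$
attained at $g=B$. If $c\ne w$, the best flip gives $B=A_w(c)+1$, and so $\max_vQ_w(sv)=Q_w(s)$. If $c=w$, then $B=n-1$ and $\max_vQ_w(sv)\le Q_w(s)$. Also $\max_vQ_0(sv)=Q_0(s)$.

**Rewards.** For $Q\in\{Q_w,Q_0\}$, put $\widetilde Q(s)=\beta\log\big(n^{-2}\sum_ve^{Q(sv)/\beta}\big)$. This lies below $\max_vQ(sv)$ by at most $2\beta\log n$. Let $s_0=x,\dots,s_H$ be the successive parts of a response $a$. The policy with logits $Q/\beta$ is optimal, with regularized value $Q(x)$, for the reward
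$$r(a)=Q(x)+\sum_{h<H}\big(Q(s_{h+1})-\widetilde Q(s_h)\big)=Q(s_H)+\sum_{h<H}\big(Q(s_h)-\widetilde Q(s_h)\big).$$
The first form gives $r\le1+\lambda$, and the second gives $r\ge-1$. Margins are therefore at most $3$ in absolute value, and $\kappa\le23$.

Say that $a$ *hits* $w$ if $c=w$ at some $s_h$ with $h<H$. At $s_H$ we have $P\le(1-1/n)^H\le\beta\le\lambda$. So if $a$ does not hit $w$, the second form places both $r_w(a)$ and $r_0(a)$ in $[\alpha,\alpha+2\lambda]$, where $\alpha\le0$ is taken at $s_H$. A fixed response hits a uniformly random admissible $w$ with probability at most $H2^{1-n}\le\lambda^2$.

**Information.** Draw $(j,w)$ uniformly. Only queries at prompt $j$ distinguish $\mathbb P_{j,w}$ from $\mathbb P_0$. By (1),
$$\mathbb E_{j,w}\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,w})\le\frac TK\cdot\frac{(4\lambda)^2+36\cdot2\lambda^2}8=\frac{11\lambda^2T}K.$$

The optimal value at prompt $j$ is at least $1/4$, while $J_j(\hat\pi)\le2\lambda+2\hat\pi(\text{hit }w\,|\,j)$. A gap of at most $1/8$ thus requires $\hat\pi(\text{hit }w\,|\,j)\ge1/32$. Under $\mathbb P_0$, Markov's inequality bounds the probability of this by $32\lambda^2$. Pinsker's inequality now gives
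$$0.9\le32\lambda^2+\sqrt{11\lambda^2T/(2K)}.$$
Hence $T=\Omega(K/\lambda^2)$, which implies the stated bound. ∎

## D Proof of Theorem 4

Let $p,q$ be distributions on $\mathcal V$, and suppose $D=\log(q/p)$ satisfies $\max D-\min D\le1/8$. Since $\mathbb E_pe^D=1$, the interval $[\min D,\max D]$ contains $0$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and the Lipschitz constant of $e^x$ on $[-1/8,1/8]$, we get
$$\mathrm{KL}(p\|q)=\log\mathbb E_pe^{D-\mathbb E_pD}\le\mathrm{Var}_pD,\qquad\chi^2(q\|p)=\mathrm{Var}_p\,e^D\le2\,\mathrm{Var}_pD.\tag{2}$$

**Proof of Lemma 1.** At the prefix $s_h$, let $\mu_h$ and $\varsigma_h^2$ be the mean and variance of $\log(q/q')$ under $p(\cdot|s_h)$. Let $\chi_h^2=\chi^2(q\|p)+\chi^2(q'\|p)$ at the same prefix. By (2) and the hypothesis,
$$\mathbb E\Big[\sum_{h\ge j}\chi_h^2\,\Big|\,s_j\Big]\le\frac1{16}\quad\text{for every }j.\tag{3}$$

The mean of $\log(q/q')$ is non-negative under $q$ and non-positive under $q'$. By Cauchy–Schwarz, each of these means is within $\chi_h\varsigma_h$ of $\mu_h$. Hence $|\mu_h|\le\chi_h\varsigma_h$.

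Write $X=M+\sum_h\mu_h$. Then $M$ is a centered martingale sum with $\mathbb EM^2=Q$, and $|X-M|\le B:=\sum_h\chi_h\varsigma_h$.

Put $B_h=\mathbb E[B|s_h]$ and $Y_h=\max_{j\le h}B_j^2$, with $Y=0$ before the first step. Conditioning and Cauchy–Schwarz give
$$\mathbb EB^2=\mathbb E\sum_hB_h\chi_h\varsigma_h\le\sqrt Q\,\Big(\mathbb E\sum_hY_h\chi_h^2\Big)^{1/2}.$$
Summation by parts, (3) and Doob's $L^2$ inequality give
$$\mathbb E\sum_hY_h\chi_h^2=\mathbb E\sum_j(Y_j-Y_{j-1})\,\mathbb E\Big[\sum_{h\ge j}\chi_h^2\,\Big|\,s_j\Big]\le\frac1{16}\,\mathbb E\max_hB_h^2\le\frac14\,\mathbb EB^2.$$
Together these yield $\mathbb EB^2\le Q/4$. Therefore $|\mathbb EX|\le\sqrt Q/2$ and $\sqrt{\mathrm{Var}X}\ge\sqrt Q-\sqrt Q/2$. ∎

Write $\mathbb E_j$ for expectation over the responses and label of round $j$, given the past.

**Lemma 2 (Confidence sets).** *With probability at least $1-\delta$, in every round $t$ we have $\pi^*\in\mathcal C_t$, and all $q,q'\in\mathcal C_t$ satisfy $\sum_{j<t}\mathbb E_j(m_q-m_{q'})^2\le40\kappa\gamma$.*

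*Proof.* Let $\vartheta(m)=\arcsin\sqrt{\sigma(m)}$, so that $\vartheta'=\sqrt{\dot\sigma}/2$. The Hellinger affinity of $\mathrm{Ber}(\sigma(m))$ and $\mathrm{Ber}(\sigma(m'))$ is $\cos(\vartheta(m)-\vartheta(m'))$. Since $1-\cos x\ge0.4x^2$ on the range of this difference, the affinity is at most $1-(m-m')^2/(10\kappa)$ for margins allowed by Assumption 1.

Put $h_j(\pi)=\mathbb E_j(m_\pi-m_{\pi^*})^2/(10\kappa)$. For each fixed $\pi$, it follows that
$$\exp\Big(\sum_{j<t}h_j(\pi)-\tfrac12\big(\mathcal L_t(\pi)-\mathcal L_t(\pi^*)\big)\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, its exponent is at most $\log(\mathcal N/\delta)$ for all $t$ and all $\pi$ in the cover.

Replacing a policy by its cover point changes each token log-probability by at most $1/(2HT)$, and each margin by at most $1/T$. So each loss changes by at most $1/T$. Since $|m_\pi|\le\log\kappa$, each $h_j$ changes by at most $1/(2T)$. Thus, for all $\pi\in\Pi$,
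$$0\le\sum_{j<t}h_j(\pi)\le\tfrac12\big(\mathcal L_t(\pi)-\mathcal L_t(\pi^*)\big)+\tfrac\gamma2.$$
This gives $\pi^*\in\mathcal C_t$, and $\sum_{j<t}h_j(\pi)\le\gamma$ for $\pi\in\mathcal C_t$. The inequality $(x-y)^2\le2x^2+2y^2$ finishes the proof. ∎

**Lemma 3 (Eluder counting for measures).** *Let $\mu_1,\dots,\mu_n$ be measures on $\mathcal S\times\mathcal V^2$ of mass at most $2H$, and let $g_1,\dots,g_n\in\mathcal F-\mathcal F$. Let $\tau$ be as in Theorem 4 and $\Gamma\ge\tau$. Suppose that, for all $t$,*
$$\int\min\{g_t^2,\tau\}\,d\mu_t\ge\tau,\qquad\sum_{j<t}\int g_t^2\,d\mu_j\le\Gamma.$$
*Then $n\le10J^2d_{\mathcal E}\Gamma/\tau$.*

*Proof.* Put $\eta_k^2=2^{-k}\tau$ for $1\le k\le J$. Then $2H\eta_J^2\le\tau/2$ and $\eta_J\ge\sqrt{\tau/(8H)}\ge1/(2HT)$. Pointwise,
$$\min\{g^2,\tau\}\le\eta_J^2+\sum_{k=1}^J\eta_k^2\,\mathbf 1[|g|>\eta_k].$$
So each $t$ can be assigned a $k$ with $\mu_t(|g_t|>\eta_k)\ge\tau/(2J\eta_k^2)$.

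Fix $k$, let $I$ be the set of indices assigned to it, and put $\eta=\eta_k$ and $K=4J\Gamma/\tau$. For $t\in I$, draw $z_t$ from $\mu_t$ conditioned on $|g_t|>\eta$. Then
$$\mathbb E\sum_{j\in I,\,j<t}g_t(z_j)^2\le K\eta^2/2.$$
By Markov's inequality, in some realization at least half of the $t\in I$ have this sum at most $K\eta^2$. Keep those indices.

Process them in order. Put $z_t$ into the first bucket whose current contents satisfy $\sum_zg_t(z)^2\le\eta^2$. Fewer than $K$ buckets can reject it, so at most $K+1$ buckets are used. Each bucket is an eluder sequence at scale $\eta$. Hence $|I|\le2(K+1)d_{\mathcal E}$, and summing over $k$ proves the claim. ∎

**Proof of Theorem 4.** Work on the event of Lemma 2. For each round $t$ that makes a query, define a measure $\mu_t$ by
$$\int F\,d\mu_t=\mathbb E_t\Big[F(s_t,v,v')+\sum_{s'}\mathbb E_{w,w'\sim p_t(\cdot|s')}F(s',w,w')\Big].$$
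Here $s'$ runs over the prefixes longer than $s_t$ on both responses, with multiplicity, and $w,w'$ are independent. The mass of $\mu_t$ is at most $2H$.

*Step 1: margins control logits.* Fix $q,q'\in\mathcal C_t$ and put $g=f_q-f_{q'}$. Condition on $(v,v')$. The common prefix cancels, so
$$Z:=(m_q-m_{q'})/\beta=g(s_t,v,v')+X-X',$$
where $X,X'$ are the independent log-likelihood ratios of the two rollouts.

No prefix longer than $s_t$ is uncertain. So Lemma 1 applies to both rollouts, with values $Q$ and $Q'$, which are zero if the rollouts are empty. Write $\bar Q=Q+Q'$. Then
$$\mathrm{Var}Z\ge\bar Q/4,\qquad g(s_t,v,v')^2\le2(\mathbb EZ)^2+2(\mathbb EX-\mathbb EX')^2\le2(\mathbb EZ)^2+\bar Q.$$
Hence $g(s_t,v,v')^2+2\bar Q\le12\,\mathbb EZ^2$. Also, $\mathbb E_{w,w'}g(s',w,w')^2$ is twice the variance of $\log(q/q')$ at $s'$. Averaging over $(v,v')$ gives
$$\int(f_q-f_{q'})^2\,d\mu_t\le12\beta^{-2}\,\mathbb E_t(m_q-m_{q'})^2\qquad\text{for all }q,q'\in\mathcal C_t.\tag{4}$$

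*Step 2: every query has a witness.* Let $q_t$ be the policy used in step 4 of the algorithm if there is one, and otherwise a policy with $W_{s_t}(q_t,p_t)>\tau$. Put $g_t=f_{q_t}-f_{p_t}$.

In the first case, $g_t^2>\tau$ on an atom of mass one. In the second, $g_t^2\le\tau$ on the support of $\mu_t$, and $\int g_t^2d\mu_t\ge W_{s_t}(q_t,p_t)>\tau$. Either way, $\int\min\{g_t^2,\tau\}\,d\mu_t\ge\tau$.

*Step 3: the algorithm stops.* The confidence sets are nested, so $q_t,p_t\in\mathcal C_j$ for all $j<t$. By (4) and Lemma 2,
$$\sum_{j<t}\int g_t^2\,d\mu_j\le\Gamma:=480\kappa\gamma/\beta^2.$$
Lemma 3 bounds the number of queries by $10J^2d_{\mathcal E}\Gamma/\tau=0.96\,T$. The algorithm therefore returns in step 2.

At that point $\pi^*\in\mathcal C_t$, so $b_s(\pi^*,\hat\pi)$ and $W_s(\pi^*,\hat\pi)$ are at most $\tau$ for every $s$. By the chain rule and (2), the divergence $\mathrm{KL}(\hat\pi\|\pi^*)$ between the continuation laws from $s$ is at most $W_s(\pi^*,\hat\pi)\le\tau$. ∎

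## E Proof of Theorem 5

### E.1 Algorithm

**Lemma 4 (Measuring a margin).** *Repeating one comparison yields $Y=m_{\pi^*}+\xi$, where $\xi$ is standard logistic and independent of the comparison and the past. More than $\lceil\kappa k\rceil$ labels are needed with probability at most $2e^{-k}$.*

*Proof.* Place successive labels at the arrival times of a simulated rate-one Poisson process, and stop once both answers have appeared. Let $T_y$ be the first arrival time of answer $y$. By Poisson thinning, $T_1$ and $T_0$ are independent exponentials with rates $\sigma(m_{\pi^*})$ and $\sigma(-m_{\pi^*})$. Take $Y=\log(T_0/T_1)$. Both rates are at least $1/\kappa$, which gives the tail bound. ∎

Set
$$k=\Big\lceil C_0\log\frac{2dHS}{\beta\tau\delta}\Big\rceil,\quad\zeta=e^{-k},\quad G=\frac{16dk^3}{\beta^2},\quad u=\frac{\tau}{1000k^2G},\quad n=\Big\lceil\frac{9dk}u\Big\rceil.$$
For a large enough absolute constant $C_0$,
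$$1000\,nH^2S^2\zeta\le\delta\tau.\tag{5}$$

The algorithm maintains $(\theta_t,\Lambda_t)$, starting from $(0,I/S^2)$. In round $t$, write $p=\pi_{\theta_t}$ and $\|z\|^2=z^\top\Lambda_t^{-1}z$, and define
$$\psi(s,v)=\phi(s,v)-\mathbb E_{w\sim p(\cdot|s)}\phi(s,w),$$
$$b(s)=\max_{v,v'}\|\phi(s,v)-\phi(s,v')\|^2,\qquad c(s)=\min\{u,\mathbb E_{v\sim p(\cdot|s)}\|\psi(s,v)\|^2\}.$$

Let $U(s)$ be the expected sum of $c$ along a $p$-rollout from $s$, including $s$. Let $\hat U(s)$ be its empirical average over $\lceil H^2\log(2|\mathcal S|/\zeta)\rceil$ rollouts, computed when first needed and stored for the round. Call $s$ *flagged* if $b(s)>u$ or $\hat U(s)>2u$.

Define a law $\mathcal Q(s)$ on pairs of responses. If $b(s)>u$, take the maximizing tokens $(v,v')$ and the weight $\omega=\sqrt{u/b(s)}$. Otherwise draw $v,v'$ independently from $p(\cdot|s)$ and take $\omega=1$. Complete both responses by independent $p$-rollouts.

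**Algorithm 2.** For $t=1,\dots,n$:

1. Run the following search from every prompt. At the current prefix $s$, draw $\lceil\zeta^{-1}\log(|\mathcal X|H/\zeta)\rceil$ pairs from $\mathcal Q(s)$. If one contains a flagged prefix longer than $s$, move there and repeat. Otherwise end the search at $s$.
2. If no search ends at a flagged prefix, return $\pi_{\theta_t}$. Otherwise let $s_t$ be a flagged endpoint.
3. Draw a fresh pair $(a,a')\sim\mathcal Q(s_t)$ and obtain $Y$ from Lemma 4.
4. Let $z$ be $\omega$ times the difference between the sums of $\psi$ along $a$ and along $a'$. Put $e=\omega(Y-m_p)/\beta$ and $\Lambda_{t+1}=\Lambda_t+zz^\top$.
5. Let $\theta_{t+1}$ be the projection of $\theta_t+e\Lambda_{t+1}^{-1}z$ onto $\{\|\theta\|_2\le S\}$ in the $\Lambda_{t+1}$-norm.

Each search draws at most $H$ batches. Both $\log|\mathcal S|$ and $1/\zeta$ are polynomial in the stated parameters, so the running time is polynomial.

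### E.2 Analysis

We may regard all values $\hat U(s)$ as drawn at the start of the round. Call a round *accurate* if:

- $|\hat U-U|\le u$ at every prefix;
- at each search endpoint $s$, a fresh pair from $\mathcal Q(s)$ contains a longer flagged prefix with probability at most $\zeta$.

By Hoeffding's inequality and union bounds, a round is inaccurate with probability at most $2\zeta$.

Let $\Delta=\theta^*-\theta_t$ and $\Phi_t=\Delta^\top\Lambda_t\Delta$, so $\Phi_1\le1$. With $K(s)=\mathrm{KL}(p(\cdot|s)\|\pi^*(\cdot|s))$, we have the exact identities
$$\log\frac{\pi^*(v|s)}{p(v|s)}=\langle\Delta,\psi(s,v)\rangle-K(s),\qquad K(s)=\log\mathbb E_p\exp\langle\Delta,\psi\rangle.\tag{6}$$
In an accurate round with $\Phi_t\le G$, every unflagged prefix satisfies
$$\|\psi(s,v)\|^2\le u,\qquad U(s)\le3u,\qquad K(s)\le\mathbb E_p\langle\Delta,\psi\rangle^2\le G\,c(s).\tag{7}$$
The last bound uses $Gu\le1$. Call such a round *active* if it also makes a query.

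**One active round.** Condition on everything up to step 3. Along $a$, consider the prefixes longer than $s_t$, stopping just before the first flagged one. Let $M$, $C$ and $Q$ be the sums of $\psi$, $c$ and $\mathbb E_p\langle\Delta,\psi\rangle^2$ over these prefixes. Define $M',C',Q'$ along $a'$ in the same way.

By (7), from any point the remaining part of $C$ has mean at most $3u$, and the remaining part of the martingale $M$ has mean squared norm at most $3u$. By the inequalities of Markov and Doob, these parts reach $9u$ and $3\sqrt u$ respectively with probability at most $1/3$. Their steps are at most $u$ and $\sqrt u$. Restarting at each crossing gives
$$\mathbb P(C>10ku)\le3^{-k},\qquad\mathbb P(\|M\|>4k\sqrt u)\le3^{-k}.$$

Let $\mathcal G$ be the event that neither response meets a longer flagged prefix, neither exceeds these two bounds, and $|\xi|\le k$. Then $\mathbb P(\mathcal G^c)\le7\zeta$.

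Put $\bar z=\omega(\phi(s_t,v)-\phi(s_t,v')+M-M')$. We always have $\|\bar z\|\le2H\sqrt u$. On $\mathcal G$, we have $z=\bar z$ and $\|z\|\le9k\sqrt u$. Orthogonality of martingale increments gives
$$\mathbb E\langle\Delta,\bar z\rangle^2\ge\omega^2\,\mathbb E(Q+Q'),\qquad\mathbb E\|\bar z\|^2\ge u.\tag{8}$$
For the second inequality, the first tokens alone contribute $u$ if $b(s_t)>u$. Otherwise $U(s_t)>u$, and $\mathbb E\|\bar z\|^2\ge2(U(s_t)-\zeta Hu)\ge u$.

**The update.** By (6), $e=\ell-\rho+\nu$, where $\ell=\langle\Delta,z\rangle$ and $\nu=\omega\xi/\beta$. The term $\rho$ is $\omega$ times the difference between the sums of $K$ beyond $s_t$ on the two responses. Let $w=z^\top\Lambda_{t+1}^{-1}z=\|z\|^2/(1+\|z\|^2)$.

On $\mathcal G$, (7) gives $Q,Q'\le10kGu\le1/100$. Consequently,
$$\ell^2\le1,\qquad w\le\|z\|^2\le\tfrac1{12},\qquad\rho^2\le\omega^2(Q+Q')/100\le\tfrac15.\tag{9}$$
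Projection does not increase the distance to $\theta^*$. So, on $\mathcal G$,
$$\Phi_{t+1}-\Phi_t\le\ell^2-2e\ell+we^2\le\big(5\rho^2-\tfrac14\ell^2\big)+\big(-2\nu\ell-\tfrac14\ell^2\big)+3w\nu^2.\tag{10}$$
Here we used $2\rho\ell\le\ell^2/4+4\rho^2$ and $e^2\le3(\ell^2+\rho^2+\nu^2)$.

**Three supermartingales.** In active rounds define
$$Z_1=(5\rho^2-\tfrac14\ell^2)\mathbf 1_{\mathcal G},\qquad Z_2=(-2\nu\ell-\tfrac14\ell^2)\mathbf 1_{\mathcal G},\qquad Z_3=\tfrac u4-w\mathbf 1_{\mathcal G}.$$
Set them to zero in all other rounds.

For $Z_1$, (8) and (9) give $\mathbb E[\rho^2\mathbf 1_{\mathcal G}]\le(\mathbb E[\ell^2\mathbf 1_{\mathcal G}]+H^2\zeta)/100$. For $x,y\in[0,1]$ we have $\exp(x-y)\le1+2x-y/2$. Hence $\mathbb E\exp(Z_1)\le1+H^2\zeta\le1+1/n$.

For $Z_2$, the event $\mathcal G$ does not depend on the sign of $\xi$. Averaging over that sign gives $\mathbb E\exp(\beta^2Z_2/(8k^2))\le1$.

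For $Z_3$, (8), (9) and (5) give $\mathbb E[w\mathbf 1_{\mathcal G}]\ge\frac{12}{13}(u-28H^2\zeta u)\ge u/2$. Hence $\mathbb E\exp(Z_3)\le\exp(u/4)(1-u/4)\le1$.

By Ville's inequality, except with probability $3\zeta$, all partial sums satisfy
$$\sum Z_1\le k+1,\qquad\sum Z_2\le8k^3/\beta^2,\qquad\sum Z_3\le k.\tag{11}$$
Moreover $\|z\|_2\le4H$, so deterministically
$$\sum w\le\log\frac{\det\Lambda_{t+1}}{\det\Lambda_1}\le d\log(1+16H^2S^2n)\le dk.\tag{12}$$

**Completing the proof.** With probability at least $1-(11n+3)\zeta\ge1-\delta$, all of the following hold: every round is accurate, $\mathcal G$ holds in every active round, (11) holds, and every measurement uses at most $\lceil\kappa k\rceil$ labels. Work on this event.

If rounds $1,\dots,t$ are active, then (10)–(12) give
$$\Phi_{t+1}\le k+2+8k^3/\beta^2+3dk^3/\beta^2\le G.$$
By induction, $\Phi_t\le G$ throughout, and every querying round is active.

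If there were $n$ querying rounds, (11) and (12) would give $nu/4\le k+dk$, contradicting the choice of $n$. So the algorithm returns, after at most $n\lceil\kappa k\rceil=O(\kappa d^2k^7/(\beta^2\tau))$ labels.

When it returns, every search has ended at its own prompt $x$, and $x$ is unflagged. A $p$-rollout from $x$ therefore meets a flagged prefix with probability at most $\zeta$. We use (7) at unflagged prefixes and $K\le4S$ at the others. The chain rule and (5) give
$$\mathrm{KL}(p(\cdot|x)\|\pi^*(\cdot|x))\le G\,U(x)+4SH\zeta\le3Gu+4SH\zeta\le\tau.$$
Thus $R(p)\le\beta\tau\le\varepsilon$. ∎
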